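# Lower Bounds and a Capacity Threshold for Sum-of-Max Partition of a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-max tree partition problem asks to cut an $n$-vertex tree into connected components of weight at most $w_0$, minimizing the sum of the largest parameters of the components. Jin, Zhang and Zhang solved it in $O(w_0n^2)$ time for unit weights and $O(w_0^2n^2)$ time for integer weights. Once the parameters are sorted, their algorithms are *pure* dynamic programs, that is, $(\min,+)$ circuits.

We determine how far such programs can be improved. For unit weights and $w_0\le n/768$, the optimal worst-case size is $w_0^2\min\{n,2^{\Theta(n/w_0)}\}$ up to polylogarithmic factors. It is nearly cubic at a capacity of order $n/\log n$, where the $O(w_0n^2)$ program is therefore essentially optimal, and it falls to nearly quadratic for larger capacities. For integer weights and polynomially bounded $w_0$, the optimal size is $nw_0\min\{n,w_0\}$ up to polylogarithmic factors. Arbitrary algorithms have a threshold of the same order. For unit weights and polynomially bounded integer parameters, truly subquadratic time is possible when $n/w_0$ is at most a small multiple of $\log n$. Under the Strong Exponential Time Hypothesis (SETH), $O(n^{2-\varepsilon})$ time is impossible when $n/w_0$ is a large multiple of $\log n$, depending on $\varepsilon$.

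**Keywords:** Tree Partition; Lower Bounds; Pure Dynamic Programming; Tropical Circuits; Orthogonal Vectors.

## 1. Introduction

Partition problems on trees are usually solved by dynamic programming, and much work has gone into speeding up these programs. This paper studies the limits of such speed-ups for the following problem of Jin, Zhang and Zhang [1].

> **Tree partition.** Each vertex $v$ of an $n$-vertex tree $T$ has an integer weight $0\le w_v\le w_0$ and a real parameter $s_v\ge0$. Split $T$ into connected components of weight at most $w_0$. A component costs its largest parameter, and the total cost is to be minimized.

On a path the problem takes linear time [1], which leaves nothing to improve. On a tree, the bounds in [1] are $O(w_0n^2)$ for unit weights and $O(w_0^2n^2)$ for integer weights. These algorithms solve a knapsack problem on the tree for each of the $n$ possible maxima of a component. Consecutive knapsack problems differ in a single vertex, so one may hope to share most of the work between them.

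Our main result is that, for a wide range of capacities, a pure dynamic program can share almost none of it. Put $\lambda=n/w_0$. For unit weights and $\lambda\ge768$, we prove unconditionally that such a program needs
$$\Omega\big(w_0^2\min\{n,2^{\lambda/256}\}/\log^8n\big)$$
operations. This holds even if the program is designed for one tree and one order of the parameters. At $w_0=\lfloor n/(256\log n)\rfloor$ the bound is $\Omega(n^3/\log^{10}n)$. For integer weights and $w_0\le n^{O(1)}$ we obtain $\Omega(nw_0\min\{n,w_0\}/\log^6n)$. See Section 2.

The proof uses a tree in which the maximum of the root's component acts as a clock. Each value of the clock makes a different set of branches worth entering, and the capacity must be divided optimally among these branches. We choose the sets from an error-correcting code, so that a large partial solution is useful for only one value of the clock.

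Our second result concerns arbitrary algorithms. Under SETH, the same tree rules out $O((nw_0)^{1-\varepsilon})$ time for unit weights; see Section 3.

In addition, we show that the bounds for pure programs are tight, and that the change at $\lambda\approx\log n$ is a property of the problem. In Section 4 we solve the unit weight case with $2^{O(\lambda)}n^2\log^2n$ operations. For polynomially bounded integer parameters, fast $(\min,+)$-convolution lowers the time to $2^{O(\lambda)}n^{2-\Omega(1)}$.

### 1.1. Motivations

In the applications listed in [1], a component is a batch charged according to its most demanding member. For unit weights, $\lambda$ is a lower bound on the number of batches. The known running time grows with $w_0$, which suggests that the largest capacities are the hardest. Our results place the hardest instances for pure programs at logarithmic $\lambda$ instead.

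There is also a reason to study two models. Knapsack problems on trees have usually been shown hard by reduction from $(\min,+)$-convolution [2], but Alman and Vassilevska Williams [3] have refuted the corresponding hypothesis. None of our lower bounds depends on it. Their algorithm also shows that our cubic bound cannot hold for arbitrary algorithms on polynomially bounded integers (Remark 1).

### 1.2. Related work

Luo, Zhu and Jin [4] gave an $O(n\log n)$ time algorithm for the variant in which every component is a chain. For general components, the only hardness result known to us is the NP-completeness proved in [1], which needs large weights.

Jerrum and Snir [5] proved lower bounds for $(\min,+)$ circuits by relating them to monotone arithmetic circuits. Jukna [6] surveys these circuits as a model of dynamic programming, and in [7] he bounds the more restricted incremental programs for Knapsack. Korhonen [8] and Kluk and Nederlof [9] treated graphs of bounded width. Our counting argument follows the classical method of charging each solution to a gate that splits it evenly [6, 10]. Cavalar, Kumar and Rossman [11] combined this method with codes.

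Our reduction from Orthogonal Vectors [12] forces several numbers to be equal by convexity. This idea goes back to Behrend's average-free sets, which Abboud *et al.* [13] used for Subset Sum.

On the algorithmic side, Cygan *et al.* [2] reduced Tree Sparsity to $(\min,+)$-convolution. Johnson and Niemi [14] avoided convolutions in Tree Knapsack by passing one table through the tree, and Kumabe *et al.* [15] combined such a recursion with heavy paths. We use these tools in Section 4.

## 2. A nearly cubic lower bound for pure dynamic programming

Throughout, $[m]=\{1,\dots,m\}$, logarithms are binary, and $n$ is sufficiently large.

**Definition 1.** A *circuit* has variables and real constants as inputs, and gates $\min$ and $+$ of fan-in two. Fix a tree on the vertex set $[n]$, its weights and $w_0$. A *pure program* for these data is a circuit that outputs the optimal cost for all $0\le s_1\le\dots\le s_n$.

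Let $\mathsf P(n,w_0)$ be the size of a smallest pure program, maximized over all numbered trees and all weights. Define $\mathsf P_1(n,w_0)$ in the same way for unit weights.

**Note.** Sorting is free in this model, and so is taking the maximum of any set of parameters. The circuit may depend arbitrarily on the tree, the weights and the order. The tree algorithms of [1] are pure programs.

**Theorem 1.**

1. If $w_0\le n/768$, then $\mathsf P_1(n,w_0)=\Omega(w_0^2\min\{n,2^{\lambda/256}\}/\log^8n)$.
2. If $w_0\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathsf P_1(n,w_0)=\Omega(nw_0^2)$.
3. If $w_0\le 2^{n^{1/3}}$, then $\mathsf P(n,w_0)=\Omega(nw_0\min\{n,w_0\}/\log^6(nw_0))$.

We first embed an auxiliary problem into tree partition, and then prove a lower bound for that problem.

### 2.1. Embedding a selection problem into a tree

**Problem 1 (Scheduled selection).** We are given integers $r\ge3$, $q\ge1$ and $L\ge r$, a target $Z\in[L]$, and a set $X\subseteq[L]$. Each pair $b=(i,a)\in[r]\times[q]$ is called a *list*. It offers every size $x\in X$ at a real price $y(b,x)$.

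We are also given $N$ *steps*. Step $t$ has a word $c^t\in[q]^r$ and a depth $d_t\in[L]$, and it *uses* the $r$ lists $(i,c^t_i)$. We require $d_\tau<d_t$ whenever steps $\tau<t$ use a common list.

A *solution* is a tuple $(t,x_1,\dots,x_r)\in[N]\times X^r$ with
$$rd_t+x_1+\dots+x_r=Z.$$
Its price is $\sum_i y((i,c_i^t),x_i)$. Assuming that a solution exists, find the least price $\mathrm{sel}(y)$.

**Lemma 1.** Fix all data of Problem 1 except the prices, and let $w_0\ge3rL$. There are a unit weight tree with at most $2rqw_0$ vertices and an integer weight tree with at most $1+rq(|X|+4)+2rN$ vertices, each with the following property.

The tree has half-integral base parameters of size $O(r^3qLN)$, and a distinct vertex $u_{b,x}$ for every list $b$ and every $x\in X$. Suppose that all $|y(b,x)|\le1/(5r)$, and add $y(b,x)$ to the parameter of $u_{b,x}$. Then the parameters are nonnegative, their order does not depend on $y$, and the optimal cost is $\Phi'+\mathrm{sel}(y)$ for an explicit constant $\Phi'$.

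*Proof.* Define
$$\Gamma=(L+2)rq+1,\qquad G=L+2\Gamma,\qquad K=rG,\qquad A=K(N+1),$$
$$E=A+KN+L+\Gamma,\qquad \theta_t=2A+rKt\quad(1\le t\le N+1).$$
Observe that $E+\Gamma\le2A$.

Split $w_0-1-Z$ into integers $\ell_1,\dots,\ell_r$ that differ by at most one. The least of them, $\ell$, satisfies $r\ell\ge w_0-Z-r$ and $\ell\ge2L\ge Z+r$. Hence
$$(r+1)\ell\ge w_0.\tag{1}$$

*The unit weight tree.* The root has parameter $0$. For each list $b=(i,a)$ we attach a *branch* made of three paths.

- The **stem** hangs from the root. It has $\ell_i$ vertices of parameter $0$. The other two paths hang from its last vertex.
- The **price path** is $u_{b,0},\dots,u_{b,L}$. Number the lists by $\nu(b)\in[rq]$, and set
$$s(u_{b,x})=(L+2)\nu(b)-x+\begin{cases}y(b,x),&x\in X,\\ 1/2,&x\notin X.\end{cases}$$
- The **clock path** has positions $1,\dots,w_0+L+1$. A position $j\le w_0$ has parameter $\theta_t$, where $t$ is the first step that uses $b$ and has $d_t\ge j$. If there is no such step, we take $t=N+1$. For $0\le d\le L$, position $w_0+1+d$ has parameter
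$$e_b(d)=E-(A+K\tau+d_\tau),$$
where $\tau$ is the last step that uses $b$ and has $d_\tau\le d$. If there is no such step, then $e_b(d)=E$.

A branch has $\ell_i+w_0+2L+2<2w_0$ vertices, which gives the size bound.

The parameters on price paths lie in $(0,\Gamma)$ and decrease along each path. Their mutual order does not depend on $y$. Every other parameter is $0$ or at least $\Gamma$, so the whole order is independent of $y$. Moreover, $e_b$ is nonincreasing, $e_b(0)=E$, and position $w_0$ carries the largest parameter $\theta_{N+1}$.

*A bound for every partition.* Let $R$ be the component of the root. Suppose that it contains $\delta_b$ clock vertices and $\xi_b$ price vertices of branch $b$. Then $\delta_b<w_0$. Put $e_b(d)=0$ for $d>L$, and $s(u_{b,L+1})=0$.

Every other component lies inside one branch. We claim that those in branch $b$ cost at least
$$\theta_{N+1}+e_b(\delta_b)+s(u_{b,\xi_b}).\tag{2}$$
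The component $C$ of position $w_0$ costs $\theta_{N+1}$. It lies within the clock path, because reaching the stem would take $w_0+1$ vertices.

If position $\delta_b+1$ is not in $C$, its component costs at least $2A\ge E+\Gamma$, and the claim follows. Otherwise $C$ ends at or before position $\delta_b+w_0$. Then position $w_0+1+\delta_b$ and the vertex $u_{b,\xi_b}$, when they exist, lie in two further components, which are separated by $C$. The claim follows again.

Put $\Phi=\sum_b(\theta_{N+1}+E+s(u_{b,0}))$, which does not depend on $y$, and
$$\mathrm{gain}_b=E-e_b(\delta_b)+s(u_{b,0})-s(u_{b,\xi_b}).$$
Summing (2) gives
$$\text{cost}\ \ge\ \Phi+\max_{v\in R}s_v-\sum_b\mathrm{gain}_b.\tag{3}$$
A branch has nonzero gain only if its whole stem is in $R$. By (1), there are at most $r$ such branches. We distinguish three cases.

*Case 1: $R$ has no clock vertex.* Each gain is at most $\Gamma$, so the cost is at least $\Phi-r\Gamma\ge\Phi-(r-2)A$.

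In the other cases, the maximum of $R$ is $\theta_t$ for some $t\le N+1$. Call $b$ *current* if $t\le N$, step $t$ uses $b$, and $\delta_b=d_t$. A current branch has gain at most $A+Kt+G$. We claim that any other branch has gain at most $A+K(t-1)+G$.

Indeed, if $\delta_b>L$, then $t=N+1$ and the gain is at most $E+\Gamma=A+KN+G$. If $\delta_b\le L$, then $E-e_b(\delta_b)$ is either $0$ or $A+K\tau+d_\tau$ for a step $\tau$ that uses $b$ and has $d_\tau\le\delta_b$. Position $d_\tau$ is in $R$ and has parameter $\theta_\tau$, so $\tau\le t$. If $\tau=t$, the next position has a larger parameter, so $\delta_b=d_t$ and $b$ is current. This proves the claim.

*Case 2: fewer than $r$ branches are current.* By (3), the cost is at least
$$\Phi+\theta_t-r(A+Kt+G)+K=\Phi-(r-2)A.$$

*Case 3: all $r$ branches used by step $t$ are current.* Let $x_1,\dots,x_r$ be their values $\xi_b$. Their stems and the root have $w_0-Z$ vertices in total, so $rd_t+\sum_i x_i\le Z$. The right side of (3) equals
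$$\Phi-(r-2)A-\Big(rd_t+\sum_ix_i\Big)-\sum_{i:\,x_i\in X}\Big(\tfrac12-y((i,c_i^t),x_i)\Big).\tag{4}$$

Let $\Phi'=\Phi-(r-2)A-Z-r/2$. If $(t,x_1,\dots,x_r)$ is a solution, then (4) is $\Phi'$ plus its price. If it is not, then (4) is at least $\Phi'+\frac12-\frac15$. Since $\mathrm{sel}(y)\le\frac15$, all three cases give a cost of at least $\Phi'+\mathrm{sel}(y)$.

*Attaining the bound.* Given a solution, let $R$ consist of the root and, in the $i$-th branch used by step $t$, the stem, $d_t$ clock vertices and $x_i$ price vertices. Then $|R|=w_0$. Make each remaining stem a component. In every branch, take three more components: the rest of the price path, the next $w_0$ clock vertices, and the rest of the clock path. This *canonical* partition attains (2) in every branch, so its cost is (4).

*The integer weight tree.* In branch $b$, canonical partitions cut only the following edges:

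- the edge above the stem;
- the edges above $u_{b,x}$ for $x\in X\cup\{0\}$;
- the edges above positions $d+1$ and $w_0+1+d$, where $d=0$ or $d=d_t$ for a step $t$ that uses $b$.

These are $rq(|X|+4)+2rN$ edges in total. Contract all the others, adding weights and taking maxima of parameters. Every partition of the new tree is a partition of the old tree with the same cost. All canonical partitions survive, so the weights are at most $w_0$ and the optimum is unchanged. For $x\in X$, the vertex $u_{b,x}$ has the largest parameter in its contracted vertex, so the prices appear as required. ∎

**Note.** Attaching leaves of weight $1$ and parameter $0$ to the root does not change the optimum. Thus both trees can be padded to any larger number of vertices.

### 2.2. A lower bound for the selection problem

Let $X\subseteq[p]$ and $m=|X|\ge1$. Call $X$ *spread* (for a given $r$) if, for every $j\ge r/6$, at most $2m^j/p$ tuples in $X^j$ have any prescribed sum. The set $[p]$ is spread.

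**Lemma 2.** Let $r$ be a positive multiple of $6$, let $q\ge64$, and let $X\subseteq[p]$ be spread. Let $h$ be an integer with $1\le h\le\min\{p,q^{r/6-1}\}$. There are a target and a sequence of $N=qh$ steps, with $L=2rp$, for which the following holds. Every circuit that computes a constant plus $\mathrm{sel}(y)$ in a neighborhood of $y=0$ has at least
$$\frac{Nmp}{8r}$$
addition gates. This remains true if an input may be a variable plus a constant.

*Proof.* *The steps.* Identify $[q]$ with $\mathbb Z_q$. We choose the words in $h$ rounds, so that any two agree in fewer than $r/3$ positions. Round $d$ consists of the $q$ shifts $c+(a,\dots,a)$ of one word $c$, and its steps have depth $d$. Words of one round agree nowhere, so the condition on depths holds.

Before any round, fewer than $qh\le q^{r/6}$ words have been chosen. Each agrees in at least $r/3$ positions with at most $2^rq^{2r/3}\le q^{5r/6}$ words. Hence some word $c$ agrees with every chosen word in fewer than $r/3$ positions. So do its shifts, because the chosen set is closed under shifts.

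For each of the $Nm^r$ tuples $(t,x_1,\dots,x_r)$, the number $rd_t+\sum_i x_i$ lies in $[2rp]$. Let $Z$ be its most frequent value. Represent a solution by the $0/1$ vector of the $r$ variables in its price, and let $\mathcal S$ be the set of these vectors. Then
$$|\mathcal S|\ge Nm^r/(2rp).\tag{5}$$
Two members of $\mathcal S$ that share at least $r/3$ variables belong to the same step.

*The vectors produced by a circuit.* Assign a set $\mathcal M(g)$ of nonnegative integer vectors to every node $g$.

- A constant gets $\{0\}$, and a variable gets its unit vector.
- An addition gate gets the sumset of the sets of its two inputs.
- A minimum gate gets the union of the sets of those inputs that attain the minimum at $y=0$.

By induction, for all sufficiently small $y$,
$$g(y)=g(0)+\min_{\mu\in\mathcal M(g)}\mu\cdot y.$$
At the output, therefore, the minima of $\mu\cdot y$ over $\mathcal M(\mathrm{out})$ and over $\mathcal S$ agree for small $y$. By scaling they agree for all $y$, so the two sets have the same convex hull. The members of $\mathcal S$ are the vertices of this hull and its only integer points. Thus $\mathcal M(\mathrm{out})=\mathcal S$.

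*Charging solutions to gates.* For $\mu\in\mathcal S$, walk down from the output carrying a vector $\mu_g\in\mathcal M(g)$, which is initially $\mu$. At a minimum gate, move to an input that contributed $\mu_g$. At an addition gate, write $\mu_g=\mu_1+\mu_2$ with one summand from each input, and follow the summand with more variables. The walk preserves
$$(\mu-\mu_g)+\mathcal M(g)\subseteq\mathcal S.\tag{6}$$

Charge $\mu$ to the last gate at which $\mu_g$ has more than $r/3$ variables. This is an addition gate, and both its summands have at most $r/3$ variables. Put $\mu_3=\mu-\mu_g$. Then $\mu_1$ and $\mu_2$ are nonzero, one of them has more than $r/6$ variables, and $\mu_3$ has at least $r/3$ variables.

Fix a gate and one solution $\mu^*=\mu_1^*+\mu_2^*+\mu_3^*$ charged to it. If $\mu$ is charged to the same gate, then (6) shows that
$$\mu_1+\mu_2^*+\mu_3^*,\qquad \mu_1^*+\mu_2+\mu_3^*,\qquad \mu_1^*+\mu_2^*+\mu_3$$
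all lie in $\mathcal S$. Each shares at least $r/3$ variables with $\mu^*$, so each belongs to the step of $\mu^*$. Consequently, for $j=1,2,3$, the vector $\mu_j$ uses the same lists as $\mu_j^*$ and has the same total size.

Suppose that $\mu_j^*$ has $r_j$ variables. Then there are at most $m^{r_j-1}$ choices for $\mu_j$. For two of the three parts we have $r_j\ge r/6$, and there are at most $2m^{r_j}/p$ choices. So at most $4m^{r-1}/p^2$ solutions are charged to one gate. Dividing (5) by this number proves the lemma. ∎

For large integer capacities we need sparse spread sets.

**Lemma 3.** If $18\ln(4p)<m\le p$ and $r\ge6\log p$, then some $X\subseteq[p]$ of size $m$ is spread.

*Proof.* Choose an $m$-subset $X$ uniformly. For $0<f<p$, let $\widehat X(f)$ be the average of $\exp(2\pi\mathrm i fx/p)$ over $x\in X$. Its real and imaginary parts have expectation zero.

By Hoeffding's inequality for sampling without replacement [16], each part exceeds $1/3$ in absolute value with probability at most $2e^{-m/18}$. As $4pe^{-m/18}<1$, some $X$ has $|\widehat X(f)|\le1/2$ for all these $f$. By Fourier inversion, a sum of $j\ge\log p$ independent uniform elements of $X$ takes each residue modulo $p$ with probability at most $1/p+2^{-j}\le2/p$. ∎

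### 2.3. A proof of the lower bound for trees

We now return to Theorem 1.

*Proof of Theorem 1.* In each part we choose $r$ below and put $p=\lfloor w_0/(6r^2)\rfloor$. Then $L=2rp$ satisfies $w_0\ge3rL$.

Suppose first that $p=0$. Every partition of a unit weight tree has at least $\lambda$ components. Near a generic parameter vector, the optimum therefore depends on at least $\lambda$ inputs, and at least $\lambda-1$ gates are needed. Since $w_0<6r^2$, this is $\Omega(nw_0^2/r^6)$, which suffices in all three parts.

Now let $p\ge1$. By Lemma 1, a pure program for the padded tree, numbered in its fixed order, computes $\Phi'+\mathrm{sel}(y)$ near $y=0$. So Lemma 2 applies to it.

(1) Take
$$r=6\min\{\lceil(\log n)/6\rceil,\lfloor\lambda/768\rfloor\},\quad q=\lfloor\lambda/(2r)\rfloor,\quad X=[p],\quad h=\min\{p,q^{r/6-1}\}.$$
Then $q\ge64$, and the unit weight tree has at most $n$ vertices. We have $qp=\Omega(n/r^3)$ and $q^{r/6}\ge2^r\ge\min\{n,2^{\lambda/256}\}$. Hence $N=\Omega(\min\{n,2^{\lambda/256}\}/r^3)$. The bound $Np^2/(8r)=\Omega(Nw_0^2/r^5)$ gives the claim.

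(2) Take the constant $r=6\lceil2/\varepsilon\rceil+6$, and define $q$, $X$ and $h$ as above. Now $q\ge\max\{64,n^{\varepsilon/2}\}$, so $h=p$. The bound is $\Omega(qp^3)=\Omega(nw_0^2)$.

(3) Take
$$r=6\lceil\log(nw_0)\rceil,\qquad h=m=\min\{p,\lfloor n/(512r)\rfloor\},\qquad q=\lfloor n/(8rm)\rfloor.$$
Then $q\ge64$ and $q^{r/6-1}\ge n\ge h$. If $m=p$, let $X=[p]$. Otherwise $m=\Omega(n^{2/3})$ while $\ln(4p)=O(n^{1/3})$, and Lemma 3 supplies $X$.

The integer weight tree has at most $8rqm\le n$ vertices. Finally, $N=\Omega(n/r)$, $m=\Omega(\min\{n,w_0\}/r^2)$ and $p=\Omega(w_0/r^2)$. The bound $Nmp/(8r)$ gives the claim. ∎

## 3. A quadratic lower bound for arbitrary algorithms under SETH

We use the following consequence of SETH [12, 17]. For every $\varepsilon>0$ there is an integer $c\ge1$ such that no $O(N^{2-\varepsilon})$ time algorithm solves *Orthogonal Vectors* in dimension $D=\lceil c\log N\rceil$. In that problem we are given two sequences of $N$ vectors in $\{0,1\}^D$, and must decide whether a vector of the first is orthogonal to a vector of the second.

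**Theorem 2.** Assume SETH and let $\varepsilon>0$. Consider unit weight trees with polynomially bounded integer parameters.

1. For every rational $0<\alpha<1$, the instances with $w_0=\lfloor n^\alpha\rfloor$ cannot be solved in $O((nw_0)^{1-\varepsilon})$ time.
2. There is a constant $C$ such that the instances with $w_0=\lfloor n/(C\log n)\rfloor$ cannot be solved in $O(n^{2-\varepsilon})$ time.

*Proof.* We first encode vectors $f_1,\dots,f_N$ and $g_1,\dots,g_H$, where $H=2^e\le N$, as an instance of Problem 1. Put
$$r=D+e+1,\quad q=2\lceil N/H\rceil,\quad L=2rH,\quad X=[L],\quad Z=(2r-1)H+1.$$

A letter is a pair $(\beta,\sigma)$ with $0\le\beta<\lceil N/H\rceil$ and $\sigma\in\{0,1\}$. Write step $t$ as $t=\beta H+d_t$ with $d_t\in[H]$. All letters of $c^t$ have first entry $\beta$. Their second entries are the $D$ bits of $f_t$, then the $e$ bits of $H-d_t$ (least significant first), and finally $0$. Steps with a common list have the same $\beta$, so the condition on depths holds.

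For every $u\in[H]$, the list $(i,(\beta,\sigma))$ has one *regular* offer:

| position $i$ | size | price |
|---|---|---|
| $i\le D$ | $u$ | $u^2+\sigma g_u[i]$ |
| $i=D+1+j$, where $0\le j<e$ | $u+\sigma r2^j$ | $u^2$ |
| $i=r$ | $1+(r-1)(H-u)$ | $-(r-1)u^2$ |

Every other size has price $rH^2$. A solution that uses such a size has positive price.

Consider regular offers $u_1,\dots,u_r$ at step $t$. The terms $\sigma r2^j$ add up to $r(H-d_t)$. So the offers form a solution exactly when $\sum_{i<r}u_i=(r-1)u_r$. In that case the price is
$$\sum_{i<r}(u_i-u_r)^2+\sum_{i\le D}f_t[i]\,g_{u_i}[i].$$
This is nonnegative. It is zero exactly when all $u_i$ equal one index $u$ and $f_t$ is orthogonal to $g_u$. Hence solutions exist, and the least price is zero if and only if there is an orthogonal pair.

Divide the prices by $5r^2H^2$, apply Lemma 1, and multiply all parameters by $10r^2H^2$. For any
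$$w_0\ge6r^2H\quad\text{and}\quad n\ge2rqw_0,\tag{7}$$
we obtain in near-linear time an equivalent instance on a unit weight tree with $n$ vertices. Its parameters are integers of size $O(r^6N^4)$. Note that $r\le(c+2)\log N$.

(1) Let $H$ be the power of two in $(N^\alpha/2,N^\alpha]$, and let $n=N\lceil\log N\rceil^k$. For a sufficiently large constant $k$, the capacity $w_0=\lfloor n^\alpha\rfloor$ satisfies (7). Split the second sequence into $\lceil N/H\rceil$ pieces of length $H$, repeating vectors if needed, and build one tree per piece. The assumed algorithm then solves Orthogonal Vectors in $(N^{2-\alpha}+N^{2-\varepsilon})\log^{O(1)}N$ time for every $c$, contradicting SETH.

(2) Choose $c$ for the exponent $2-\varepsilon/2$. We may assume that $N$ is a power of two. Take $H=N$, $n=N\log^4N$ and $C=4(c+2)$. Then $q=2$ and (7) holds. The assumed algorithm runs in $O(N^{2-\varepsilon/2})$ time on this tree, a contradiction. ∎

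## 4. Upper bounds and the capacity threshold

This section shows that Theorem 1 is tight up to polylogarithmic factors and the constant $1/256$ in the exponent.

**Theorem 3.** For unit weights and $w_0\le n$, we have $\mathsf P_1(n,w_0)\le2^{O(\lambda)}n^2\log^2n$. If the parameters are polynomially bounded integers, the problem can be solved on a word RAM in $2^{O(\lambda)}n^{2-\delta}\log^2n$ time, for an absolute constant $\delta>0$.

**Theorem 4.** $\mathsf P(n,w_0)=O(nw_0\min\{n,w_0\}\log n)$.

Number the vertices so that $s_1\le\dots\le s_n$, and root the tree. Let $T_v$ be the subtree of $v$, and let $F[v]$ be its optimal cost. Restricting a partition shows that $F[u]\le F[v]$ for $u\in T_v$.

We use polynomials in $z$ over the $(\min,+)$ semiring. Thus $\oplus$ is the coefficientwise minimum, and a product is a $(\min,+)$-convolution. The zero is $\mathbf 0=\infty$ and the unit is $\mathbf 1=0$. Write $\langle P\rangle$ for the least coefficient of $P$ in degrees $0,\dots,w_0$. The recurrence of [1] becomes
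$$P_v(k)=\begin{cases}z^{w_v}\prod_{c\text{ child of }v}Q_c(k),&v\le k,\\ \mathbf 0,&v>k,\end{cases}\qquad Q_v(k)=F[v]\oplus P_v(k),\qquad F[v]=\Big\langle\bigoplus_k s_kP_v(k)\Big\rangle.\tag{8}$$

In all the algorithms below, the control flow and the positions of the infinite coefficients depend only on the numbered tree, the weights and $w_0$. With naive convolution they are therefore pure programs.

### 4.1. A nearly quadratic program for large capacities

We need a batching lemma. Its proof follows the pattern of transposed multipoint evaluation [18].

**Lemma 4.** For $i\in[m]$, let $M_i$ and $M_i'$ be $\kappa\times\kappa$ matrices of polynomials of degree at most $\delta_i$, where $\delta_i\ge1$ and $\sum_i\delta_i=O(n)$. Let $\alpha$ be a row of constants and $\beta$ a column of constants. All the values
$$\langle\alpha M_1\cdots M_iM'_{i+1}\cdots M'_m\beta\rangle\qquad(i\in[m])$$
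can be computed using convolutions of length $O(n)$ and of total length $O(\kappa^3n\log n)$.

*Proof.* Build a balanced binary tree of intervals on $[m]$. Compute bottom-up the ordered products $M_I$ and $M'_I$ over each interval $I$. Their degrees are at most $\delta_I=\sum_{i\in I}\delta_i$. For $I=[a,b]$, define
$$E_I=(\mathbf 1\oplus z\oplus z^2\oplus\cdots)\,M'_{b+1}\cdots M'_m\,\beta\alpha\,M_1\cdots M_{a-1}.$$
We store only its coefficients in degrees $w_0-\delta_I,\dots,w_0$. At the root these are immediate.

If $I$ has left half $I_1$ and right half $I_2$, then $E_{I_1}=M'_{I_2}E_I$ and $E_{I_2}=E_IM_{I_1}$. The stored coefficients of the halves depend only on those of $E_I$. They take $O(\kappa^3)$ convolutions of length $O(\delta_I)$. The $i$-th answer is the coefficient of $z^{w_0}$ in the trace of $E_{\{i\}}M_i$. Summing over the $O(\log n)$ levels proves the lemma. ∎

*Proof of Theorem 3.* Call $v$ *big* if $|T_v|>w_0$, and *small* otherwise. For a small vertex, $F[v]=s_{\max T_v}$. We may assume that the root is big.

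*Bundles.* The *bundle* of a big vertex $v$ consists of $v$ and the subtrees of its small children. For such a child $u$, put $I_u=Q_u(n)$, and let $B_v=z\prod_uI_u$. The degree of $B_v$ is at most the size of the bundle.

We compute these polynomials as in [2]. Along a heavy path, (8) expresses $Q_v(n)$ as an affine function of the polynomial of the heavy child. Form and compose these functions in balanced order. A path with top $v$ needs convolutions of total length $O(|T_v|\log n)$. The sizes $|T_v|$ over all path tops add up to $O(n\log n)$. So all $I_u$ and $B_v$ need total length $O(n\log^2n)$.

*Junctions and segments.* Declare the root a *junction*, as well as every big vertex whose number of big children is not one. The other big vertices form downward paths. Scan each path from the top. Declare the current vertex a junction whenever the bundles since the last junction, including the current one, have more than $w_0$ vertices in total.

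There are fewer than $\lambda$ big vertices with no big child, fewer than $\lambda$ with several, and fewer than $\lambda$ junctions created by scanning. So there are at most $3\lambda+1$ junctions. They form a tree under ancestry.

The *segment* of a junction $j$ is the possibly empty path $v_1,\dots,v_\ell$ strictly between its parent junction and $j$, listed from the top. Put $v_{\ell+1}=j$. The root has an empty segment. The bundles of a segment fit into one component. Hence, writing $S_{a,b}$ for the largest parameter in the bundles of $v_a,\dots,v_b$,
$$F[v_a]\le Y_a:=\min_{a\le b\le\ell}\big(S_{a,b}+F[v_{b+1}]\big).\tag{9}$$
Put $Y_{\ell+1}=\infty$. We process the junctions bottom-up. At $j$ we compute $F[v_{\ell+1}],\dots,F[v_1]$.

*A formula for $F[v_i]$.* Let $U$ be a connected set in the tree of junctions, with top $j$. Its *core* consists of $U$ and the segments of the members of $U\setminus\{j\}$. Its *arms* are the segments of the junctions outside $U$ whose parent junction is in $U$.

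Consider an arm $v'_1,\dots,v'_{\ell'}$ and a threshold $0\le k\le n$. Let $p(k)$ be the largest $p\le\ell'$ such that the first $p$ bundles contain only vertices at most $k$. Define
$$A(k)=B_{v'_1}\cdots B_{v'_{p(k)}},\qquad A^+(k)=\bigoplus_{p=0}^{p(k)}B_{v'_1}\cdots B_{v'_p}F[v'_{p+1}].$$
With $u$ ranging over the small children of core vertices, define
$$C(k)=\prod_{\max T_u\le k}I_u,\qquad \gamma_k=\prod_{\max T_u>k}F[u].$$

Let $k_U$ be the largest core vertex. Let $k_i$ be the largest vertex in the bundles of $v_i,\dots,v_\ell$, with $k_{\ell+1}=1$. Put
$$V_U(i)=\Big\langle z^{|\mathrm{core}|}B_{v_i}\cdots B_{v_\ell}\bigoplus_{k\ge\max\{k_i,k_U\}}s_k\gamma_kC(k)\prod_{\text{arms}}A^+(k)\Big\rangle.$$
We claim that
$$F[v_i]=\min\Big\{Y_i,\ \min_UV_U(i)\Big\}.\tag{10}$$

Every term of $V_U(i)$ describes a feasible partition in which the component of $v_i$ contains only vertices at most $k$ and is charged $s_k$. Together with (9), this gives "$\le$".

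For the converse, take an optimal partition of $T_{v_i}$. Let $R$ be the component of $v_i$, and let $k=\max R$.

- Suppose that $j\notin R$, and let $v_b$ be the last vertex of the segment in $R$. The bundles of $v_i,\dots,v_b$ cost at least $S_{i,b}$, and the remainder costs at least $F[v_{b+1}]$. The total is at least $Y_i$.
- Suppose that $j\in R$ and $k<k_i$. The component of $k_i$ lies in a small subtree outside $T_j$. The components that meet $T_j$ cost at least $F[j]$. The total is at least $S_{i,\ell}+F[j]\ge Y_i$.
- Otherwise let $U$ be the set of junctions in $R$. Then $k\ge\max\{k_i,k_U\}$. We shrink $R$ in two ways, while still charging it $s_k$.

  First, let $u$ be a small child of a core vertex with $\max T_u>k$. The component of $\max T_u$ lies inside $T_u$ and already costs $F[u]$. Make all of $T_u$ one component.

  Second, suppose that $R$ contains exactly $p>p(k)$ vertices of an arm, and put $a=p(k)+1$. The largest vertex in the bundles of $v'_a,\dots,v'_p$ exceeds $k$, so its component lies in a small subtree. By (9), this component and those in $T_{v'_{p+1}}$ cost at least $F[v'_a]$. Cut above $v'_a$ and partition its subtree optimally.

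  Neither change increases the charged cost, and the resulting cost is at least one of the terms of $V_U(i)$.

This proves (10).

*Evaluating the formula.* Let $i'$ be the first index after $i$ with $S_{i',i'}>S_{i,i}$, where ties are broken by vertex number. If there is none, let $i'=\ell+1$. Since $F$ is nonincreasing down the segment,
$$Y_i=\min\{S_{i,i}+F[v_{i'}],\ Y_{i'}\}.$$
A stack finds all the indices $i'$ in linear time.

Now fix $U$, and consider the row vector
$$g(k)=C(k)\bigotimes_{\text{arms}}\big(A(k),A^+(k)\big),$$
where $\bigotimes$ is the Kronecker product. It has $2^{O(\lambda)}$ coordinates, and the last one is $C(k)\prod A^+(k)$. The entries of $g(0)$ are constants.

When $p(k)$ advances to $p$, the pair $(A,A^+)$ is multiplied by
$$\begin{pmatrix}B_{v'_p}&B_{v'_p}F[v'_{p+1}]\\ \mathbf 0&\mathbf 1\end{pmatrix}.$$
When $k$ reaches $\max T_u$, the polynomial $C$ is multiplied by $I_u$. Thus $g(k)=g(k-1)D_k$ for matrices $D_k$ whose degrees add up to $O(n)$, since each bundle and each $I_u$ enters once. Balanced products construct these matrices with total convolution length $2^{O(\lambda)}n\log n$.

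Append an accumulator coordinate, and apply Lemma 4 with $\alpha=(g(0),\mathbf 0)$ and with $\beta$ selecting the accumulator. The sequence of pairs $(M,M')$ begins with $(z^{|\mathrm{core}|}\mathrm{Id},\mathrm{Id})$, which represents $i=\ell+1$. Then, for $k=1,\dots,n$, it contains:

1. the pair $(B_{v_i}\mathrm{Id},\mathrm{Id})$ for each $i\le\ell$ with $k_i=k$, in decreasing order of $i$;
2. one pair in which both matrices apply $D_k$ and keep the accumulator. If $k\ge k_U$, then $M'$ also adds (by $\oplus$) $s_k\gamma_k$ times the new last coordinate of $g$ to the accumulator.

Switching from $M$ to $M'$ just after the pair of $i$ yields exactly $V_U(i)$. So one application of Lemma 4 gives $V_U(i)$ for all $i$.

*Running time.* There are $2^{O(\lambda)}$ sets $U$. The whole algorithm thus uses convolutions of length $O(n)$ and total length $2^{O(\lambda)}n\log^2n$, and the other work is within this total. Naive convolution gives the first claim.

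For the second claim we use [3]: there is $\delta>0$ such that the $(\min,+)$-convolution of two length-$m$ integer sequences, with entries of size $m^{O(1)}$, takes $O(m^{2-\delta})$ time. We may assume $\delta\le1/2$, and we replace $\infty$ by a large integer. Use this algorithm for $m\ge\sqrt n$ and the naive one otherwise. A convolution of length $m$ then costs $O(mn^{1-\delta})$, and the claim follows. ∎

### 4.2. Programs for integer weights

Theorem 4 combines standard techniques. We include the proof to show that the remaining lower bounds are tight.

*Proof of Theorem 4.* Truncate all polynomials at degree $w_0$.

*The bound $O(nw_0^2\log n)$.* We use the well-known merging of segment trees. Represent a polynomial-valued function $f$ of $k$ by a partial binary tree of intervals of $[n]$, obtained by repeated halving. A leaf stores a value that is constant on its interval. An inner node stores a pending map $\xi\mapsto\alpha\xi\oplus\beta$, to be applied to the functions of its two children.

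Every node also stores the aggregate $a=\bigoplus_{k\in I}s_kf(k)$ of the function it represents on its interval $I$. Applying an affine map to a node takes $O(1)$ polynomial operations, because the aggregate becomes $\alpha a\oplus\beta s_{\min I}$.

To multiply two functions, first check whether one root is a leaf. If so, apply its value as a multiplier to the other root. Otherwise push down both pending maps, merge the corresponding children, and recompute the aggregate. Either way, one node is discarded at a cost of $O(1)$ polynomial operations.

For a vertex $v$, create the function that is $z^{w_v}$ for $k\ge v$ and $\mathbf 0$ otherwise. It needs $O(\log n)$ nodes. Multiply it by the functions $Q_c$ of the children, read $F[v]$ from the root aggregate, and apply $\xi\mapsto\xi\oplus F[v]$. By (8), the result is $Q_v$. Only $O(n\log n)$ nodes are ever created, and a polynomial operation costs $O(w_0^2)$.

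*The bound $O(n^2w_0\log n)$.* We follow [14, 15]. Given a polynomial $\xi$ and the values $F$ inside $T_u$, we can compute $\xi Q_u(k)$ with $O(|T_u|w_0)$ operations. If $u>k$, it equals $F[u]\xi$. Otherwise pass $z^{w_u}\xi$ recursively through the children of $u$, one after another, and take the minimum with $F[u]\xi$.

To compute $P_v(k)$, start from the stored polynomial of the child with the largest subtree, and multiply by the other children in this way. A vertex lies below $O(\log n)$ children that are not the largest. So each $k$ costs $O(nw_0\log n)$ operations over the whole tree. ∎

**Remark 1.** The first program in this proof consists of $O(n\log n)$ convolutions of length $O(w_0)$. For unit weights and polynomially bounded integer parameters, [3] therefore gives $O(n^{3-\delta}\log n)$ time. So Theorem 1 does not extend to arbitrary algorithms. Likewise, an almost linear convolution algorithm would make Theorem 2 tight.

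## 5. Summary

For unit weights and $w_0\le n/768$, Theorems 1, 3 and 4 give
$$\mathsf P_1(n,w_0)=w_0^2\min\{n,2^{\Theta(n/w_0)}\}$$
up to polylogarithmic factors. The $O(w_0n^2)$ program of Jin, Zhang and Zhang is thus essentially optimal among pure programs at a capacity of order $n/\log n$. It can be improved polynomially both for $w_0\le n^{1-\varepsilon}$ and for $n/w_0=o(\log n)$. For polynomially bounded integer capacities, the optimal size is $nw_0\min\{n,w_0\}$ up to polylogarithmic factors.

For arbitrary algorithms, with unit weights and polynomially bounded integer parameters, Theorem 3 gives truly subquadratic time when $n/w_0$ is at most a small multiple of $\log n$. Under SETH, Theorem 2 shows that no fixed saving in the exponent persists for all multiples.

Two questions remain open. The first is whether Theorem 1 holds when the circuit may also take maxima of intermediate sums. The second is the exact exponent of the unit weight problem for arbitrary algorithms, which under SETH lies between $2$ and $3-\delta$.

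## References

[1] K. Jin, D. Zhang, C. Zhang, Sum-of-max partition under a knapsack constraint, Computers and Electrical Engineering 105 (2023) 108521. arXiv:2207.00768.

[2] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to (min,+)-convolution, ACM Transactions on Algorithms 15 (2019).

[3] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

[4] R. Luo, T. Zhu, K. Jin, Sum-of-max chain partition of a tree, arXiv:2503.11526 (2025).

[5] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, Journal of the ACM 29 (1982) 874–897.

[6] S. Jukna, Lower bounds for tropical circuits and dynamic programs, Theory of Computing Systems 57 (2015). arXiv:1406.3065.

[7] S. Jukna, Limitations of incremental dynamic programming, Algorithmica 69 (2014).

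[8] T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, ICALP 2021. arXiv:2102.06901.

[9] K. Kluk, J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121 (2025).

[10] L. G. Valiant, Negation can be exponentially powerful, Theoretical Computer Science 12 (1980) 303–314.

[11] B. P. Cavalar, M. Kumar, B. Rossman, Monotone circuit lower bounds from robust sunflowers, ECCC TR20-181 (2020).

[12] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoretical Computer Science 348 (2005) 357–365.

[13] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, SODA 2019.

[14] D. S. Johnson, K. A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Mathematics of Operations Research 8 (1983) 1–14.

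[15] S. Kumabe, T. Maehara, R. Sin'ya, Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942 (2018).

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[17] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[18] A. Bostan, G. Lecerf, É. Schost, Tellegen's principle into practice, ISSAC 2003.
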